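# Observer-based stabilization of switched-linear systems with hidden switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a discrete-time, strictly proper switched-linear system (SLS) can be stabilized with neither its state nor its switching sequence measured. We assume finitely many submodels, and that within a fixed number of steps the system is reachable and has a deadbeat observer along every admissible switching sequence. The best decay rate attainable with a finite disturbance gain, over all causal nonlinear controllers, is given by a sequence of convex programs built from the Markov parameters. A separation principle follows. For almost every SLS, with no dwell time, this rate equals the best rate attainable when the state and the active submodel are both measured. For minimal single-input/single-output (SISO) submodels of order $n$, every average dwell time above $2n-1$ permits every decay rate, while dwell time $2n-1$ can defeat all controllers. A single controller, which knows neither the submodels nor their number and order, keeps the signals bounded under bounded disturbances for every stabilizable SLS satisfying our assumptions. If the parameters jump within a compact set of minimal SISO systems instead of a finite one, the critical value is exactly $4n-2$. The disturbance gains are finite but may be very large.

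**AMS:** 93C30, 93D21, 93B30, 93B52, 93C40.

## 1 Introduction

A switched-linear system consists of finitely many linear submodels that share one state, and a switching sequence that selects the active submodel. Often only the inputs and the outputs are recorded. Hybrid system identification recovers the submodels and the switching sequence from such records, and a main purpose of the recovered state-space model is control design.

Bencherki, Türkay and Akçay [1] identify an SLS by means of a deadbeat observer. When the dwell time is at least the order $n$, the observer turns the SLS into a switched auto-regressive model with exogenous input (SARX). From this model they compute the Markov parameters and then the submodels. The scheme works off line and needs each submodel to be active in a long segment.

A controller faces the same identification problem in real time, and it must act on what it learns before the next switch makes that knowledge obsolete. In this paper we determine when this is possible.

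### 1.1 Related work

When the switching sequence is measured, Lee and Dullerud [2] characterized stabilization by linear controllers through an increasing family of linear matrix inequalities. Blanchini, Miani and Mesquine [3] proved a separation principle. Recent results with a measured state include [4, 5].

For hidden switching, the closest result known to us is that of Xue and Guo [6]. They gave necessary and sufficient conditions for mean-square stabilization when the state is measured and the switching is Markovian. Continuous-time systems with a measured state were treated in [7]. Supervisory control [8, 9] and adaptive pole placement [10] handle output feedback when the changes are sufficiently infrequent. The data-driven controllers in [11, 12] handle unknown submodels with a measured state. The conditions in [8–12] are sufficient only, and the admissible switching rate depends on the system matrices.

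Several ideas used below have earlier sources. Inputs that distinguish switching sequences were studied in [13, 14]. Probing in proportion to the signal size appears in [11, 15], and periodic alternation of estimation and control in [15]. For constant parameters and no noise, Feuer and Goodwin [16] showed that adaptation can be made almost free. We also use average dwell time [17], the on-line experiment design of van Waarde [18], and Mårtensson's search through a countable set of controllers [19].

### 1.2 Motivation for the observer-based framework

With a deadbeat observer, the recent data and the recent switching history determine the state. There are only finitely many such histories, hence finitely many predictions of the future output. An arbitrarily small change of the input separates all predictions whose Markov parameters differ.

The Markov parameters, which are an intermediate quantity in [1], can therefore be identified in closed loop at every sample. We show that, as far as the decay rate is concerned, they are also all that a controller can use.

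### 1.3 Contributions

All systems below are strictly proper, and all controllers are deterministic.

1. For a uniformly reachable SLS with a deadbeat observer, we give a formula for the optimal decay rate under hidden switching. It yields a necessary and sufficient condition for stabilizability in terms of convex programs (Theorem 3.1).
2. For almost every SLS and every shift-invariant switching constraint, hiding the state and the switching sequence does not change the optimal rate (Theorem 3.2).
3. For minimal submodels with observability and controllability indices at most $\mu_o$ and $\mu_c$, the worst-case critical average dwell time is $\mu_o+\mu_c-1$ (Theorem 4.1).
4. One controller gives boundedness for all stabilizable systems in item 1 with given numbers of inputs and outputs (Theorem 5.1).
5. For compact sets of minimal SISO systems of order $n$, the worst-case critical value is $4n-2$, twice the value for finite sets (Theorem 5.2).

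### 1.4 Organization of the paper

Section 2 states the problem. Section 3 derives the optimal rate and the separation principle. Section 4 treats dwell times, and Section 5 treats unknown submodels. Section 6 gives examples and Section 7 concludes. The longer proofs are in the appendices.

## 2 Problem statement for the SLS stabilization

For $k\ge 0$, consider

$$x(k+1)=A(k)x(k)+B(k)u(k)+w(k),\qquad y(k)=C(k)x(k)+v(k),\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^q$, and $\omega=(w,v)$ is an arbitrary disturbance. The triple $(A(k),B(k),C(k))$ equals the submodel $(A_l,B_l,C_l)$ with $l=\varphi(k)\in\{1,\dots,\sigma\}$. The submodels need not be stable.

The switching sequence $\varphi$ belongs to a nonempty set $\Omega$. We assume that $\Omega$ is shift-invariant: deleting the first entry of a sequence in $\Omega$ gives a sequence in $\Omega$. Arbitrary switching and average dwell time constraints are examples. A *word* is a finite block of consecutive entries of some $\varphi\in\Omega$.

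Let $\Phi(k,i)=A(k-1)\cdots A(i)$ and $\Phi(i,i)=I$. For $k>i$, define the Markov parameters and the reachability and observability matrices by

$$h(k,i)=C(k)\Phi(k,i+1)B(i),$$

$$\mathcal R(k,i)=\big[\Phi(k,j+1)B(j)\big]_{j=i}^{k-1},\qquad \mathcal O(k,i)=\operatorname{col}\big(C(j)\Phi(j,i)\big)_{j=i}^{k-1}.$$

A subscript $\pi$ means that a quantity is evaluated along the word $\pi$. The Euclidean norm is $|\cdot|$. The letter $c$ denotes constants that may change from line to line.

**Assumption 2.1.** There is a $\nu\ge1$ such that, for every word of length $\nu$,

$$\operatorname{rank}\mathcal R(\nu,0)=n,\qquad \ker\mathcal O(\nu,0)\subset\ker\Phi(\nu,0).$$

This is the counterpart of the uniformity property in [1]. It holds for almost every SLS (Theorem 3.2), and for minimal submodels under the dwell time condition of Section 4.

A *controller* is any sequence of maps $u(k)=f_k(y(0),\dots,y(k))$. No continuity or growth condition is imposed.

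**Definition 2.1.** A controller *achieves the rate* $\lambda>0$ if there is a $c$ such that, for all $\varphi\in\Omega$, $x(0)$, $\omega$ and $k$,

$$|x(k)|+|u(k)|\le c\Big(\lambda^k|x(0)|+\max_{j\le k}\lambda^{k-j}|\omega(j)|\Big).\tag{2}$$

The infimum of the achievable rates is denoted by $\lambda_{\rm h}$. The SLS is *stabilizable* if $\lambda_{\rm h}<1$.

For $\lambda<1$, inequality (2) gives exponential stability. By Young's inequality, it also gives a finite $\ell_r$ gain for every $1\le r\le\infty$.

**Problem 2.1.** Given the submodels and $\Omega$, find $\lambda_{\rm h}$ and controllers that approach it.

## 3 Observer-based reduction to convex programs

Suppose that Assumption 2.1 holds. Then $\Phi(k,k-\nu)=H\,\mathcal O(k,k-\nu)$ for a matrix $H$ that depends on the word. Hence each word $\pi$ on $[k-\nu,k)$ defines a *deadbeat estimate* $\hat x_\pi(k)$, linear in the inputs and outputs on that interval. If $\pi$ is the true word, then

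$$|x(k)-\hat x_\pi(k)|\le c\max_{k-\nu\le j<k}|\omega(j)|.\tag{3}$$

### 3.1 Cancellation rules

Fix $L>2\nu$. For words on $[0,L)$, write $\pi\sim_k\pi'$ if $h_\pi(j,i)=h_{\pi'}(j,i)$ for all $0\le i<j\le k$.

**Definition 3.1.** A *cancellation rule* is a family of matrices $F_\pi(k)\in\mathbb R^{m\times 2\nu m}$, $2\nu\le k<L$, with $F_\pi(k)=F_{\pi'}(k)$ whenever $\pi\sim_k\pi'$.

Start the disturbance-free system at rest. Apply an input block $d\in\mathbb R^{2\nu m}$ on $[0,2\nu)$, and then apply $u(k)=F_\pi(k)d$. The final state is $x(L)=X_\pi d$, where

$$X_\pi=\Phi_\pi(L,2\nu)\mathcal R_\pi(2\nu,0)+\sum_{k=2\nu}^{L-1}\Phi_\pi(L,k+1)B_{\pi(k)}F_\pi(k).$$

Define

$$\rho_L=\min_F\ \max_\pi\|X_\pi\|,\tag{4}$$

where $F$ ranges over the cancellation rules. The constraints are linear and $X_\pi$ is affine in $F$. Thus (4) is a finite-dimensional convex program, and its minimum is attained.

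**Lemma 3.1.** If some controller achieves the rate $\lambda$, then $\rho_L\le c\lambda^L$ for all $L>2\nu$.

*Proof.* Let $d=(d_0,\dots,d_{2\nu-1})$ be a standard basis vector, let $x(0)=0$, and let $\varphi$ begin with $\pi$. For $k<2\nu$, take $w(k)=B(k)d_k$ and $v(k)=-C(k)x(k)$. Afterwards take $\omega=0$. These disturbances are bounded uniformly in $\pi$.

On $[0,2\nu)$ the controller sees zero outputs. It returns zero inputs, as (2) with $x(0)=0$ and $\omega=0$ shows. The state is therefore the one produced by the input block $d$.

Each later output $y(k)$ is determined by $d$, the earlier inputs, and $h_\pi(k,\cdot)$. By induction, $u(k)$ depends on $\pi$ only through its $\sim_k$ class. Define the column $F_\pi(k)d$ to be this $u(k)$. The result is a cancellation rule, and (2) bounds every column of $X_\pi$ by $c\lambda^L$. ∎

Conversely, a cancellation rule gives an output feedback law that uses only the Markov parameters. Let $Y=\operatorname{col}(y(\nu),\dots,y(2\nu-1))$ and $T_\pi=\mathcal O_\pi(2\nu,\nu)\mathcal R_\pi(\nu,0)$. With $\dagger$ denoting the pseudo-inverse, put

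$$\kappa=1+\max_\pi\|T_\pi^\dagger\,\mathcal O_\pi(2\nu,\nu)\Phi_\pi(\nu,0)\|.$$

This constant does not depend on $L$.

**Lemma 3.2.** There are gains $G_\pi(k)$, $0\le k<L$, that vanish for $k<2\nu$ and depend only on the $\sim_k$ class of $\pi$, such that the law

$$u(k)=G_\pi(k)Y\tag{5}$$

gives $|x(L)|\le\kappa\rho_L|x(0)|$ when $\omega=0$.

*Proof.* With zero inputs on $[0,2\nu)$, we have $Y=\mathcal O(2\nu,\nu)x(\nu)$. Since $\mathcal R(\nu,0)$ is onto, $Y$ lies in the range of $T_\pi$. Hence

$$\mathcal R(\nu,0)T_\pi^\dagger Y-x(\nu)\in\ker\mathcal O(2\nu,\nu)\subset\ker\Phi(2\nu,\nu).$$

So $x(2\nu)$ equals the state produced from rest by $d=(T_\pi^\dagger Y,0)$, and $|d|\le\kappa|x(0)|$. Apply $u(k)=F_\pi(k)d$ with an optimal $F$. The blocks of $T_\pi$ are Markov parameters $h_\pi(j,i)$ with $j<2\nu$, so the gain depends only on the $\sim_k$ class. ∎

### 3.2 Closed-loop identification of the Markov parameters

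Fix $\lambda>(\kappa\rho_L)^{1/L}$. Replace $(A,B)$ by $(A/\lambda,B/\lambda)$, multiply $x,u,y,v$ by $\lambda^{-k}$, and multiply $w$ by $\lambda^{-k-1}$. This preserves (1) and the relations $\sim_k$. It turns (5) into a law of the same form with

$$|x(L)|\le\alpha|x(0)|,\qquad \alpha=\kappa\rho_L\lambda^{-L}<1.\tag{6}$$

It therefore suffices to achieve the rate 1 for the scaled system, which we use throughout this subsection.

Divide time into *epochs* $[t,t+L)$ with $t=0,L,2L,\dots$ For $t\ge L$, each word $\pi$ on $[t-\nu,t+L)$ predicts the outputs of the epoch by

$$\hat y_\pi(k)=C_{\pi(k)}\Phi_\pi(k,t)\hat x_\pi(t)+\sum_{i=t}^{k-1}h_\pi(k,i)u(i).$$

Let $s(k)$ be the largest of the numbers $|y(j)|$, $j\le k$, and $|u(j)|$, $j<k$. The input will be $u=\bar u+e$, where $\bar u$ is a nominal input and $e$ is a probing term.

**Lemma 3.3.** There is a $\gamma>0$ with the following property. For every $\eta\in(0,1]$ and every causal $\bar u$, one can choose $e(k)$ causally with $|e(k)|\le\eta s(k)$ so that, in each epoch with $t\ge L$,

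$$|\hat y_\pi(k)-\hat y_{\pi'}(k)|\ge\gamma\eta\,s(t)$$

whenever $h_\pi(k,i)\ne h_{\pi'}(k,i)$ for some $t\le i<k$.

*Proof.* See Appendix A.

> **Algorithm 1. Stabilization with hidden switching**
>
> **Inputs:** the gains in Lemma 3.2 and a number $\eta\in(0,1]$.
>
> Set $u=0$ in the first epoch. At time $k$ in a later epoch $[t,t+L)$:
>
> 1. Choose a word $\hat\pi$ that minimizes $\max_{t\le j\le k}|y(j)-\hat y_\pi(j)|$.
> 2. Compute $\bar u(k)$ from (5), using the restriction of $\hat\pi$ to the epoch and $t$ as the time origin.
> 3. Choose $e(k)$ as in Lemma 3.3.
>
> **Output:** $u(k)=\bar u(k)+e(k)$.

The algorithm uses no bound on the disturbance. Step 1 may err while the signals are comparable to the disturbance. Once they are sufficiently larger, it returns the exact Markov parameters.

**Lemma 3.4.** For sufficiently small $\eta$, Algorithm 1 achieves the rate 1 for the scaled system.

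*Proof.* See Appendix B.

Lemmas 3.4 and 3.1 give

$$\lambda_{\rm h}\le\inf_L(\kappa\rho_L)^{1/L}\le\liminf_{L\to\infty}\rho_L^{1/L}\le\limsup_{L\to\infty}\rho_L^{1/L}\le\lambda_{\rm h}.$$

This proves the main result.

**Theorem 3.1.** Consider the SLS (1) under Assumption 2.1. Then

$$\lambda_{\rm h}=\lim_{L\to\infty}\rho_L^{1/L}=\inf_{L>2\nu}(\kappa\rho_L)^{1/L}.$$

In particular, the SLS is stabilizable if and only if $\kappa\rho_L<1$ for some $L>2\nu$. Algorithm 1, after scaling, achieves any rate above $\lambda_{\rm h}$.

### 3.3 A separation principle

Consider the disturbance-free system, and feedback laws that see $x(0),\dots,x(k)$ and $\varphi(0),\dots,\varphi(k)$. Let $\lambda_{\rm f}$ be the infimum of those $\lambda$ for which such a law gives $|x(k)|\le c\lambda^k|x(0)|$ on $\Omega$. Define $\lambda_{\rm d}$ in the same way, with the current value $\varphi(k)$ withheld.

**Theorem 3.2.** Consider the SLS (1).

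(a) If Assumption 2.1 holds and the $\sigma^2$ matrices $C_jB_i$ are distinct, then $\lambda_{\rm h}=\lambda_{\rm f}$.

(b) Fix $n,m,q,\sigma$. Outside a proper algebraic subset of the space of submodel tuples, the hypotheses of (a) hold for every $\Omega$, including arbitrary switching.

(c) If Assumption 2.1 holds, all $C_l$ equal one matrix $C$, and the matrices $CB_l$ are distinct, then $\lambda_{\rm h}=\lambda_{\rm d}$.

*Proof.* (a) A law that sees $x$ and $\varphi$ can compute $y$, so $\lambda_{\rm f}\le\lambda_{\rm h}$.

For the converse, note that $h_\pi(j,j-1)=C_{\pi(j)}B_{\pi(j-1)}$. Hence the $\sim_k$ class determines $\pi(0),\dots,\pi(k)$ for $k\ge1$. Take a full-information law with rate $\lambda$. For each standard basis vector $d$, start this law at time $2\nu$ from the state $\mathcal R_\pi(2\nu,0)d$, and let $F_\pi(k)d$ be its input at time $k$. This input depends only on $\pi(0),\dots,\pi(k)$, so $F$ is a cancellation rule. Thus $\rho_L\le c\lambda^L$, and Theorem 3.1 gives $\lambda_{\rm h}\le\lambda$.

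(b) For each of the $\sigma^n$ strings of length $n$, rank deficiency of $\mathcal R(n,0)$ or $\mathcal O(n,0)$ defines an algebraic set. It is proper, since it does not contain a tuple whose submodels all equal one minimal triple. Each equation $C_jB_i=C_{j'}B_{i'}$ with $(i,j)\ne(i',j')$ also defines a proper algebraic set. Take the union of these finitely many sets.

(c) Repeat the proof of (a). The output can now be computed from $x$ alone, and the $\sim_k$ class determines $\pi(0),\dots,\pi(k-1)$. ∎

## 4 The critical dwell time

Theorem 3.2 excludes submodels that imitate one another for several samples. We now allow them, and find the dwell time needed in the worst case.

A *switch* is an instant $k$ with $\varphi(k)\ne\varphi(k-1)$. A sequence has *dwell time* $\delta$ if all its constant segments have length at least $\delta$. The set $\Omega$ has *average dwell time* $\delta$ if, for some $N_0$, any $t$ consecutive instants of any $\varphi\in\Omega$ contain at most $N_0+t/\delta$ switches.

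Let $p<\delta$ be a positive integer. Call the interval $[jp,(j+1)p]$ a *frame*, and call it *quiet* if $\varphi$ is constant on it. A frame has $p+1$ instants and shares one with the next frame.

If $M$ consecutive frames are not quiet, then each corresponding interval $(jp,(j+1)p]$ contains a switch, so $M\le N_0+Mp/\delta$. Therefore, for some fixed $M$,

$$\text{every $M$ consecutive frames include a quiet frame.}\tag{7}$$

**Theorem 4.1.** Let $\mu_o,\mu_c\ge1$ and $p=\mu_o+\mu_c-1$.

(a) Suppose that all submodels are minimal, with observability index at most $\mu_o$ and controllability index at most $\mu_c$. If $\Omega$ has average dwell time $\delta>p$, then Assumption 2.1 holds and $\lambda_{\rm h}=0$.

(b) There is a finite set of minimal submodels with these indices and order $n=\max(\mu_o,\mu_c)$ that has the following property. For every controller and every $x(0)$, some switching sequence with dwell time $p$ gives $|x(jp)|\ge2^j|x(0)|$ for all $j$, with $\omega=0$. The submodels are stable if $n\ge2$, and SISO if $\mu_o=\mu_c$.

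*Proof.* (a) By (7), every sufficiently long word contains a constant run of length $\mu_o+\mu_c$. Zero inputs and outputs on this run force the state to vanish. Every state is reachable at the end of the run, and remains reachable later because $\operatorname{rank}[A_l\ B_l]=n$ for all $l$. Thus Assumption 2.1 holds.

We construct a cancellation rule with $X_\pi=0$ for all $\pi$. Consider a frame $[t,t+p]$ with $t\ge2\nu$, and put $\tau=t+\mu_o$. In each $\sim_\tau$ class that contains a word constant on $[t,\tau]$, fix one such word $\pi'$. On $[\tau,t+p]$, apply the $\mu_c$ inputs of least norm that would steer the state of $\pi'$ to zero if its submodel stayed active. All other inputs from time $2\nu$ on are zero. Equivalent words receive the same inputs, and these are linear in $d$. So this is a cancellation rule.

Suppose that the frame is quiet for the true word $\pi$. Let $(A,B,C)$ be its submodel, let $R=\mathcal R_\pi(t,0)$, and let $O=\operatorname{col}(CA^i)_{i<\mu_o}$. Use primes for $\pi'$. The relation $\pi\sim_\tau\pi'$ gives

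$$OR=O'R',\qquad OAR=O'A'R',\qquad OB=O'B'.$$

The maps $O,O'$ are injective and $R,R'$ are onto. The first equality therefore gives an invertible $T$ with $O=O'T$ and $R'=TR$. The other two give $TA=A'T$ and $TB=B'$. Hence $x'(\tau)=Tx(\tau)$, and the chosen inputs give $x(t+p+1)=0$.

The state then stays at zero. Indeed, suppose $x(t+1)=0$ for a frame starting at $t$. The inputs on $[t+1,\tau)$ and the outputs on $[t+1,\tau]$ vanish. A representative $\pi'$, if there is one, has the same inputs and outputs. By observability its state is zero, so zero inputs are applied on the rest of the frame.

By (7), $\rho_L=0$ for some $L$. Theorem 3.1 gives $\lambda_{\rm h}=0$.

(b) For $n=1$, take $x(k+1)=\pm2x(k)+u(k)$ and $y=x$. Let $n\ge2$, and let $J$ be the shift with $Je_1=0$ and $Je_i=e_{i-1}$. For $a\in\mathbb R^n$, put

$$A_a=J+e_na^T,\qquad B=[e_{\mu_c}\ \cdots\ e_n],\qquad C=[e_1\ \cdots\ e_{n-\mu_o+1}]^T.$$

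These triples are minimal and have the required indices.

Fix the past and the current state, call the current time 0, and keep $a$ constant on $[0,p)$. The outputs before time $\mu_o$ do not depend on $a$. Hence neither do $u(0),\dots,u(\mu_o-1)$. Since $e_1^TA_a^iB=0$ for $i\le\mu_c-2$, the later inputs do not affect $x_1(p)$.

Let $b=\min(\mu_o,\mu_c)=p-n+1$. Since $e_1^TA_a^{n-1}=e_n^T$, the coordinate $x_1(p)$ is a polynomial in $a$ of degree at most $b$. Its homogeneous part of degree $b$ is $a_n^{b-1}a^Tx(0)$, whatever the inputs are.

Take a product grid with $b+1$ points in each coordinate, so close to the origin that every $A_a$ on it is stable. Values on this grid determine the coefficients of the polynomial. So there is a $\gamma>0$, depending only on the grid, such that some grid point gives $|x_1(p)|\ge\gamma|x(0)|$.

Finally, let $D=\operatorname{diag}(2\sqrt2/\gamma,1,\dots,1)$, and let $\Pi$ swap the first two coordinates. Use the submodels $(TA_aT^{-1},TB,CT^{-1})$, with $a$ in the grid and $T\in\{D,\Pi D\}$. For every $x$, one choice of $T$ satisfies $|T^{-1}x|\ge|x|/\sqrt2$. Choose this $T$ and then choose $a$ as above. The norm of the state at least doubles in $p$ steps. Repeat on each segment. ∎

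For SISO submodels of order $n$, the least dwell time that always suffices is therefore $2n$. It depends neither on $\sigma$ nor on the system matrices.

## 5 Unknown submodels

### 5.1 Finitely many submodels

For a qualitative stability guarantee, the model can be dispensed with as well.

**Theorem 5.1.** Fix $m$, $q$ and $1\le r\le\infty$. There is one controller with the following property. Let (1) be any stabilizable SLS with $m$ inputs and $q$ outputs that satisfies Assumption 2.1. Then $x,u,y\in\ell_r$ for all $\varphi\in\Omega$, all $x(0)$, and all $\omega\in\ell_r$.

*Proof.* We first show that countably many controllers suffice.

Given such an SLS, choose $L$ with $\kappa\rho_L<1$. Let $\Omega'\supset\Omega$ consist of all sequences whose blocks of length $L$ are words of $\Omega$. Assumption 2.1, $\kappa$ and $\rho_L$ are unchanged. By Theorem 3.1, the SLS is stabilizable on $\Omega'$. There are only countably many triples $(n,\sigma,\Omega')$ of this kind.

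Property (2) survives small changes of the submodels. Such a change acts as an extra disturbance of size at most $\beta(|x(k)|+|u(k)|)$, with $\beta$ small. Multiply (2) by $\lambda^{-k}$ and take maxima over a finite horizon. If $c\beta\le1/2$, the extra term is absorbed, and (2) holds with $2c$ in place of $c$.

For fixed $(n,\sigma,\Omega')$, the stabilizable tuples are thus covered by open sets, each stabilized by one controller. By Lindelöf's theorem there is a countable subcover. List all the resulting controllers as $\mathcal K_1,\mathcal K_2,\dots$, with each occurring infinitely often.

Now run them in stages, starting with $t_1=0$. Stage $i$ starts $\mathcal K_i$ afresh at time $t_i$. It ends at the first $k$ for which the $\ell_r$ norm of $(u,y)$ on $[t_i,k]$ exceeds

$$i^{\,t_i+2}U_i,\qquad U_i=1+\max_{j<t_i}|u(j)|,$$

where $U_1=1$. The next stage starts at $t_{i+1}=k+1$.

For a fixed plant, initial state and disturbance, there is an $M_0\ge1$ with $|x(t_i)|\le M_0^{t_i+1}U_i$ for all $i$. Fix a controller in the list that stabilizes the plant. Whenever it runs, the monitored norm is at most $c(|x(t_i)|+\|\omega\|_r)$. This is below the threshold for large $i$. Hence some stage never ends, and $u,y\in\ell_r$. By (3), $x\in\ell_r$. ∎

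For $r<\infty$, the state converges to zero. By Theorem 3.2, the result covers almost every SLS that can be exponentially stabilized when its model, state and switching sequence are all known. It also covers every SLS in Theorem 4.1(a). It is an existence result and gives no uniform bound on the transient.

### 5.2 A continuum of submodels

Let $(A(k),B(k),C(k))$ now range over a compact set $\mathcal P$, so that every switch may bring a submodel never seen before. Definition 2.1 and the dwell time definitions are unchanged.

**Theorem 5.2.** Let $m=q=1$ and $n\ge1$.

(a) Let $\mathcal P$ be a compact set of minimal triples of order $n$. If $\Omega$ has average dwell time $\delta>4n-2$, then every rate $\lambda>0$ is achievable.

(b) There is a compact set $\mathcal P$ of minimal, not necessarily stable, triples of order $n$ with the following property. For every controller, some initial state and some parameter sequence with dwell time $4n-2$ make the disturbance-free state unbounded.

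*Proof.* See Appendix C for (a), and Appendices D–F for (b).

In (a), each frame uses $3n$ output samples for identification and $n$ input samples for deadbeat control, with one instant in common.

Part (b) does not follow by counting parameters. A controller need not identify the whole submodel, and it may use inputs of very different sizes to learn only what it needs. We show that the adversary can retain a line of indistinguishable submodels whose complexification contains an uncontrollable system with an excited mode. At that system the inputs cannot affect the mode. This yields a lower bound that is uniform over all inputs.

## 6 Numerical examples

Let $n=1$, $A_1=A_2=4$, $B_1=1$ and $B_2=2$, with arbitrary switching.

First take $C_1=C_2=1$, so that the state is measured. We have

$$\min_u\max\{|4x+u|,\ |4x+2u|\}=\tfrac43|x|.$$

Theorem 3.2(c) gives $\lambda_{\rm h}=4/3$, so the system is not stabilizable.

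Now take $C_1=1$ and $C_2=-1$. The products $C_jB_i$ are $1,2,-1,-2$. Theorem 3.2(a) gives $\lambda_{\rm h}=\lambda_{\rm f}=0$.

The mechanism is visible when $\omega=0$. Any $u(0)\notin\{0,8y(0)\}$ makes $|y(1)|$ reveal $\varphi(0)$, and hence $x(1)$. From then on, a small but nonzero known state makes the sign of $y(k)$ reveal $\varphi(k)$.

As a second example, take the three second-order submodels in [1, Section 7], with their feedthrough terms removed. The matrix of products $C_jB_i$ is

$$\begin{bmatrix}1.6&-2.5&-5\\-2.4&1.5&-1\\1.36&-0.55&1.7\end{bmatrix}.$$

Its entries are distinct, and $\mathcal R(2,0)$ and $\mathcal O(2,0)$ are nonsingular for all nine words. Thus $\lambda_{\rm h}=\lambda_{\rm f}$ for this system, with no dwell time.

## 7 Conclusions

For a uniformly reachable SLS with a deadbeat observer, the optimal decay rate under hidden switching is determined by which switching histories share the same Markov parameters. This gives a convex characterization of stabilizability, a separation principle for almost every SLS, and the critical average dwell time $2n-1$ for minimal SISO submodels. With a continuum of submodels the critical value doubles.

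The results concern what is possible, and the constructions are not efficient. The size of (4) can grow exponentially with $L$, and we give no bound on the $L$ needed. The disturbance gain can be very large when the submodels are hard to distinguish. The optimal gain, and the multivariable version of Theorem 5.2, are not determined here.

## Appendix A

*Proof of Lemma 3.3.* Consider a triple $(\pi,\pi',k)$ as in the statement, and let $i\in[t,k)$ be the largest index with $h_\pi(k,i)\ne h_{\pi'}(k,i)$. Choose a nonzero row $g^T$ of the difference. The corresponding component of $\hat y_\pi(k)-\hat y_{\pi'}(k)$ equals $g^Tu(i)+f$, where $f$ depends only on data preceding $u(i)$.

Let $Q$ be the number of such triples. The triples and the vectors $g$ are the same in every epoch. Fix a unit vector $\xi$ and a $\gamma_0>0$ such that $|g^T\xi|\ge\gamma_0$ for all these $g$.

Set $e(i)=\vartheta\xi$ with $|\vartheta|\le\eta s(i)$. For each triple attached to time $i$, the component above vanishes at exactly one value of $\vartheta$, and this value is known at time $i$. There are at most $Q$ such values. The admissible interval has length $2\eta s(i)$, so it contains a point at distance at least $\eta s(i)/(Q+1)$ from all of them. Choose that point. Since $s(i)\ge s(t)$, the claim holds with $\gamma=\gamma_0/(Q+1)$. ∎

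## Appendix B

*Proof of Lemma 3.4.* Constants written $c_\eta$ may depend on $\eta$, and the others do not. Fix a horizon. By causality, we may set $\omega=0$ after it. Put $\varepsilon=|x(0)|+\max_j|\omega(j)|$.

There are finitely many gains, so $|u(k)|\le cs(k)$. By (3), or by (1) when $k<\nu$,

$$|x(k)|+|u(k)|\le c\,(s(k)+\varepsilon),\qquad s(k+1)\le c\,(s(k)+\varepsilon).\tag{8}$$

It remains to prove that $s(k)\le c_\eta\varepsilon$.

By (3), the true word predicts each output of an epoch with $t\ge L$ to within $c_0\varepsilon$. So the predictions of $\hat\pi$ and of the true word differ by at most $2c_0\varepsilon$ on $[t,k]$. Suppose that

$$\gamma\eta\,s(t)>2c_0\varepsilon.\tag{9}$$

By Lemma 3.3, the two words then have the same Markov parameters on $[t,k]$. Hence Step 2 uses the gain of the true word throughout the epoch.

If (9) never holds, we are done, because $s$ is nondecreasing. Otherwise let $t_*\ge L$ be the start of the first epoch in which it holds. Then $s(t_*-L)\le c_\eta\varepsilon$. For $t_*=L$ this follows from $s(0)=|y(0)|\le c\varepsilon$. By (8),

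$$s(t_*)+|x(t_*)|\le c_\eta\varepsilon.$$

Condition (9) holds in all later epochs. From $t_*$ on, the loop is therefore the linear system given by (5), driven by $e$ and $\omega$. By (6), it contracts by the factor $\alpha<1$ in each epoch. Summing a geometric series gives

$$|u(k)|+|y(k)|\le c_1\big(|x(t_*)|+\eta s(k)+\varepsilon\big),\qquad k\ge t_*.$$

Thus $s(k)\le c_1\eta s(k)+c_\eta\varepsilon$. Choose $\eta\le1/(2c_1)$. ∎

## Appendix C

*Proof of Theorem 5.2(a).* By the scaling in Section 3.2, it suffices to achieve the rate 1. Let $p=4n-2$, so that (7) holds. Define $s$ and $\varepsilon$ as before.

Write the transfer function of a triple as $b(z)/a(z)$, where $a$ is monic of degree $n$ and $\deg b<n$. Put

$$\theta=(a_0,\dots,a_{n-1},b_0,\dots,b_{n-1}),$$

$$r(k)=\big(-y(k-n),\dots,-y(k-1),\,u(k-n),\dots,u(k-1)\big).$$

If the triple is constant on $[k-n,k]$, then

$$y(k)=\theta^Tr(k)\tag{10}$$

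up to an error of at most $c\varepsilon$. The vectors $\theta$ arising from $\mathcal P$ form a compact set $\Theta_{\mathcal P}$ of coprime pairs.

For a constant minimal triple and $\omega=0$, the vector

$$\psi(\tau)=\big(y(\tau-n+1),\dots,y(\tau),\,u(\tau-n+1),\dots,u(\tau-1)\big)$$

determines $x(\tau)$. The $n$ inputs that give $x(\tau+n)=0$ have the form $K(\theta)\psi(\tau)$. The matrix $K(\theta)$ does not depend on the realization and is smooth on the coprime pairs. Hence it is bounded and Lipschitz on $\Theta_{\mathcal P}$.

**The controller.** Let $u=\bar u+e$. For each frame $[t,t+p]$, put $\tau=t+3n-1$ and proceed as follows.

1. For $t+n-1\le k<\tau$, set $e(k)=\pm\eta s(k)$. Choose the sign that maximizes the Gram determinant of $r(t+n),\dots,r(k+1)$.
2. At time $\tau$, choose $\hat\theta\in\Theta_{\mathcal P}$ by least squares from (10) on $[t+n,\tau]$.
3. Let $\bar u$ on $[\tau,t+p]$ be $K(\hat\theta)\psi(\tau)$.

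All unspecified values of $\bar u$ and $e$ are zero. By (7) and uniform observability on $\mathcal P$, the bounds (8) hold again.

**Excitation.** We claim that there are $\varepsilon_\eta,\gamma_\eta>0$ with the following property. In a quiet frame with $\varepsilon\le\varepsilon_\eta s(t)$, the square matrix $[r(t+n)\ \cdots\ r(\tau)]$ has least singular value at least $\gamma_\eta s(t)$.

Suppose not. Normalize a sequence of counterexamples by $s(t)=1$. By (8) and compactness, a subsequence converges to a disturbance-free trajectory of a minimal triple with dependent regressors. In the limit, each input in Step 1 still gives a Gram determinant at least as large as that of a different candidate input.

We now use the argument of [18]. By (10), the limit satisfies $r(k+1)=Fr(k)+gu(k)$ for fixed $F$ and $g$. The pair $(F,g)$ is controllable, because minimality makes every vector in $\mathbb R^{2n}$ the regressor of a trajectory starting at rest.

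One of the two candidates for $r(t+n)$ is nonzero, so the chosen one is nonzero. Suppose that $r(t+n),\dots,r(k)$ are independent and span a proper subspace $E$. If both candidates for $r(k+1)$ lay in $E$, we would have $g\in E$ and $FE\subset E$. This contradicts controllability. So the chosen $r(k+1)$ lies outside $E$. By induction all $2n$ regressors are independent, which proves the claim.

**The gain.** In a quiet frame, $|\hat\theta-\theta|\,s(\tau)\le c_\eta\varepsilon$. If $\varepsilon\le\varepsilon_\eta s(t)$, this follows from the claim and (8). Otherwise (8) gives $s(\tau)\le c_\eta\varepsilon$ directly. Hence, after a quiet frame,

$$|x(t+p+1)|\le c\eta\,s(t+p)+c_\eta\varepsilon.$$

Put $t'=t+p+1$. Every nominal input from time $t'$ on is a linear function, with bounded coefficients, of data at times at least $t'$. So for $t'\le k\le t'+Mp$,

$$|u(k)|+|y(k)|\le c\big(|x(t')|+\eta s(k)+\varepsilon\big).$$

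The same holds with $t'=0$. By (7), these intervals cover all times. Therefore $s(k)\le c\eta s(k)+c_\eta\varepsilon$, with $c$ independent of $\eta$. Choose $\eta$ small and apply (8). ∎

## Appendix D

This appendix contains the algebra for Theorem 5.2(b). Keep the notation $p=4n-2$, $\theta=(a,b)$ and $r(k)$, and let $\omega=0$.

Represent states by polynomials of degree less than $n$, and let $y$ be the coefficient of $z^{n-1}$. The observer canonical form of $b/a$ is

$$x(k+1)=zx(k)-y(k)a+u(k)b=A_\theta x(k)+u(k)b,\tag{11}$$

where $A_\theta$ is multiplication by $z$ modulo $a$. It is always observable. It is controllable exactly when $a$ and $b$ are coprime.

Let $\zeta=(y_0,\dots,y_{n-1},u_0,\dots,u_{n-1})$ be a real block of data. By observability, exactly one initial state produces the outputs $y_j$ from the inputs $u_j$. Iterate (11) $n$ times, divide by $z^n$, and take the polynomial part $[\cdot]_+$. This shows that the state is

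$$X(\theta,\zeta)=\Big[\sum_{j<n}z^{-j-1}(y_ja-u_jb)\Big]_+.$$

Let $r_\zeta$ be the regressor $r(n)$ formed from $\zeta$. Let $V\subset\mathbb C^{2n}$ be the hypersurface of pairs $(a,b)$ with a common root, that is, the zero set of the resultant. Define

$$N^*(\theta,\zeta)=\det\big[\,b\ \ A_\theta b\ \cdots\ A_\theta^{n-2}b\ \ A_\theta^pX(\theta,\zeta)\,\big].$$

For $n=1$, only the last column is present.

**Lemma D.1.** Let $y_0\ne0$.

(i) The set $Z=\{\theta\in V:N^*(\theta,\zeta)=0\}$ has dimension at most $2n-2$.

(ii) There is a nonzero polynomial $f$ on $\mathbb C^{2n}$ with the following property. If $f(\theta)\ne0$, then every complex line through $\theta$ whose direction is annihilated by $r_\zeta^T$ meets $V$.

*Proof.* (i) The set $V$ is irreducible, since it is the image of an affine space under the map

$$(z_0,a',b')\mapsto\big((z-z_0)a',\,(z-z_0)b'\big).$$

Here $a'$ is monic of degree $n-1$ and $\deg b'<n-1$. It suffices to find one point of $V$ where $N^*\ne0$.

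Since $y_0\ne0$, we can choose coprime $a',b'$ with $\sum_j(a'_jy_j-b'_ju_j)\ne0$. Take $z_0\ne0$. The first $n-1$ columns in $N^*$ are $(z-z_0)(z^ib'\bmod a')$. They form a basis of the states that vanish at $z_0$.

For any Laurent polynomial $P$, the value of $[(z-z_0)P]_+$ at $z_0$ is the coefficient of $z^{-1}$ in $P$. The value of the last column at $z_0$ is therefore

$$z_0^p\sum_j(a'_jy_j-b'_ju_j)\ne0.$$

Hence $N^*\ne0$.

(ii) We show that the points on the exceptional lines form a constructible set of dimension at most $2n-1$.

Suppose that the line $(a+s\alpha,\,b+s\beta)$, $s\in\mathbb C$, misses $V$. Here $\alpha,\beta$ have degree less than $n$, are not both zero, and satisfy

$$\sum_j(\alpha_jy_j-\beta_ju_j)=0.\tag{12}$$

Write $(\alpha,\beta)=g\cdot(\tilde\alpha,\tilde\beta)$, where $g$ is the monic greatest common divisor. Let $d=\deg g$ and $e=\max(\deg\tilde\alpha,\deg\tilde\beta)$. Then $d+e\le n-1$.

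Put $\Delta=a\tilde\beta-b\tilde\alpha$. It is nonzero, since $a,b$ are coprime and $\deg\tilde\alpha<n$.

Every root $z_0$ of $\Delta$ is a root of $g$. Otherwise $(\alpha,\beta)(z_0)$ would be nonzero and $(a,b)(z_0)$ would be a multiple of it, so the line would meet $V$. Since $\deg\Delta<2n$, the polynomial $g$ determines $\Delta$ up to a scalar and finitely many choices.

Given $\tilde\alpha$, $\tilde\beta$ and $\Delta$, any two solutions $(a,b)$ differ by $P\cdot(\tilde\alpha,\tilde\beta)$ with $\deg P\le n-1-e$. So the solutions form a set of dimension at most $n-e$. After rescaling the direction, there are two cases.

*Case 1: $\tilde\beta$ is monic of degree $e$.* The triples $(g,\tilde\alpha,\tilde\beta)$ range in an affine space of dimension $d+2e+1$. Equation (12) is nontrivial on this space. Indeed, its derivative with respect to $\tilde\alpha_0$ is $\sum_jg_jy_j$, which is not identically zero because $y_0\ne0$. The polynomial $\Delta$ is monic, so its scalar is fixed. The total dimension is at most

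$$(d+2e)+(n-e)\le2n-1.$$

*Case 2: $\tilde\alpha$ is monic of degree $e$ and $\deg\tilde\beta<e$.* The triples range in an affine space of dimension $d+2e$. Equation (12) is again nontrivial: take $\tilde\beta=0$, and note that $g\tilde\alpha$ can be any monic polynomial of degree $d+e$. The scalar in $\Delta$ adds one dimension. The total is at most

$$(d+2e-1)+1+(n-e)\le2n-1.$$

There are finitely many pairs $(d,e)$. So a nonzero polynomial vanishes on all the exceptional points. ∎

## Appendix E

Fix a closed ball $\Theta\subset\mathbb R^{2n}$ centered at $(a,b)=(z^n,1)$. Take it small enough that it misses $V$ and that $b_0\ne0$ on it.

**Lemma E.1.** For every $\Gamma$ there is a $\gamma>0$ with the following property. Let $y_0\ne0$ and $|\zeta|\le\Gamma|y_0|$. Let $u(k)=u_k$ for $k<n$, and let $u(k)$ be an arbitrary function of $y(n),\dots,y(k)$ for $k\ge n$. Then, for some $\theta\in\Theta$, the solution of (11) starting at $X(\theta,\zeta)$ satisfies $|x(p)|\ge\gamma|y_0|$.

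*Proof.* By scaling, assume $y_0=1$, so that $\zeta$ lies in a compact set. For fixed inputs, define

$$N(\theta)=\det\big[\,b\ \ A_\theta b\ \cdots\ A_\theta^{n-2}b\ \ x(p)\,\big].$$

This function has four properties:

- It is a polynomial in $\theta$, of degree bounded in terms of $n$.
- It does not depend on the inputs after time $3n-2$, since their contribution to $x(p)$ lies in the span of the other columns.
- It equals $N^*(\theta,\zeta)$ on $V$, since there the vectors $A_\theta^ib$ span a proper subspace.
- On $\Theta$, it satisfies $|N(\theta)|\le c|x(p)|$.

**Step 1: reduction to affine subspaces.** Let $S$ be a real affine subspace of $\mathbb R^{2n}$. If $S$ is a line, call $(S,\zeta)$ *$\gamma$-good* if, for every choice of $u(n),\dots,u(3n-2)$, some $\theta\in S\cap\Theta$ has $|N(\theta)|\ge\gamma$.

If $\dim S\ge2$, call $(S,\zeta)$ *$\gamma$-good* if every hyperplane of the direction space of $S$ has a translate $S'\subset S$ such that $(S',\zeta)$ is $\gamma$-good.

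It suffices to find a $\gamma$, independent of $\zeta$, for which $r_\zeta^\perp$ has a $\gamma$-good translate. To see this, start with that translate. By (10), $y(n)$ is constant on it.

Suppose that $y(n),\dots,y(k)$ are constant on the current subspace. Then so are $u(n),\dots,u(k)$ and $r(k+1)$. Choose a hyperplane of its direction space that is annihilated by $r(k+1)$, and pass to a $\gamma$-good translate. On this translate $y(k+1)$ is constant too.

After the $2n-1$ outputs $y(n),\dots,y(3n-2)$, a $\gamma$-good line remains. The inputs up to time $3n-2$ are constant on it. Some $\theta\in\Theta$ on the line therefore has $|x(p)|\ge\gamma/c$.

**Step 2: general position.** Fix $\zeta$, and take $Z$ and $f$ from Lemma D.1. Say that $S$ is *in general position* if:

- $S$ meets the interior of $\Theta$;
- $f$ is not identically zero on $S$;
- the complexification of $S$ meets $Z$ in dimension at most $\dim S-2$.

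For a line, the last condition means that the intersection is empty. The whole space $\mathbb R^{2n}$ is in general position.

Let $S$ be in general position with $\dim S\ge2$, and consider all the hyperplanes of $S$ parallel to a given one. An interval of them meet the interior of $\Theta$. Only finitely many lie in $\{f=0\}$. Only finitely many have a complexification containing an irreducible component of $S_{\mathbb C}\cap Z$. Hence one of them is in general position.

**Step 3: stability.** We claim the following. If $S$ is in general position and its direction space is annihilated by $r_\zeta$, then all pairs near $(S,\zeta)$ are $\gamma$-good for some common $\gamma>0$. We use induction on $\dim S$.

Let $S$ be a line. By Lemma D.1(ii), $S_{\mathbb C}$ meets $V$ at a point $\theta^*$. Since $\theta^*\notin Z$, we have $N^*(\theta^*,\zeta)\ne0$.

If the claim fails, there are pairs $(S_i,\zeta_i)\to(S,\zeta)$ and inputs for which the polynomials $N_i$ satisfy $\max_{S_i\cap\Theta}|N_i|\to0$. Parametrize the lines in a convergent way. They meet $\Theta$ on a common parameter interval, and the degrees are bounded. So the restrictions of $N_i$ to the lines tend to zero coefficientwise.

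The resultant is not identically zero on $S$. By Hurwitz's theorem, there are points $\theta_i^*\in(S_i)_{\mathbb C}\cap V$ with $\theta_i^*\to\theta^*$. Then

$$N_i(\theta_i^*)=N^*(\theta_i^*,\zeta_i)\to N^*(\theta^*,\zeta)\ne0,$$

which is a contradiction.

Now let $\dim S\ge2$. If the claim fails, there are pairs $(S_i,\zeta_i)\to(S,\zeta)$ and hyperplane directions $E_i$ with no $(1/i)$-good translate in $S_i$. Pass to a subsequence with $E_i\to E$. By Step 2, some $\theta+E\subset S$ is in general position. Choose $\theta_i\in S_i$ with $\theta_i\to\theta$. By the induction hypothesis, $(\theta_i+E_i,\zeta_i)$ is $\gamma$-good for a fixed $\gamma$ and all large $i$. This is a contradiction.

**Step 4: uniformity.** By Step 2, some translate $\theta+r_\zeta^\perp$ is in general position. By Step 3, $(\theta+r_{\zeta'}^\perp,\zeta')$ is $\gamma$-good for all $\zeta'$ near $\zeta$. Cover the compact set of blocks $\zeta$ by finitely many such neighborhoods, and take the smallest $\gamma$. ∎

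## Appendix F

*Proof of Theorem 5.2(b).* Lemma E.1 requires the first $n$ inputs of a segment to be comparable to its first output. We enforce this by concealing each switch for $n$ samples and choosing its time carefully.

**Step 1: a state that is about to collapse.** There are $\vartheta\in(0,1)$ and $\Gamma$, depending only on $\Theta$, with the following property. Suppose that a solution of (11) with $\theta\in\Theta$ satisfies

$$|x(k+j)|\le\vartheta|x(k)|,\qquad 1\le j\le n.\tag{13}$$

Then $|x(k)|\le\Gamma|y(k)|$, and its data block $\zeta$ on $[k,k+n)$ satisfies $|\zeta|\le\Gamma|y(k)|$.

Indeed, the constant coefficient of $x(i+1)$ is $b_0u(i)-a_0y(i)$, and $b_0$ is bounded away from zero. Thus

$$|u(i)|\le c\big(|y(i)|+|x(i+1)|\big).$$

Substitution in (11) gives $|x(k)|\le c(|y(k)|+|x(k+1)|)$. Choose $\vartheta$ with $c\vartheta\le1/2$. This bounds $x(k)$. The bound on $\zeta$ then follows from (13) and the last display.

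**Step 2: an input-output trajectory.** Fix a controller. We first allow the state of (11) to jump at the switches.

Form a block $\zeta$ from the outputs $1,0,\dots,0$ and the controller's responses to them. Lemma E.1 gives a first submodel and an initial state with $x(p)\ne0$.

Call a time $k$ *free* if $x(k)\ne0$ and the current segment has lasted at least $p$ steps. Time $p$ is free. At a free time $k$, consider the closed-loop continuation with no switch.

- If (13) fails for some $j$, do not switch. The time $k+j$ is free, and $|x(k+j)|>\vartheta|x(k)|$.
- If (13) holds, let $\zeta$ be the data block of this continuation. Switch to the $\theta$ given by Lemma E.1, and replace the state by $X(\theta,\zeta)$. By induction, the controller sees the same outputs and returns the same inputs on $[k,k+n)$. So the lemma applies, the time $k+p$ is free, and

$$|x(k+p)|\ge\gamma|y(k)|\ge(\gamma/\Gamma)|x(k)|.$$

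Here $x(k)$ denotes the state before the replacement. Put $\gamma_1=\min(\vartheta,\gamma/\Gamma)$, which does not depend on the controller. We obtain a trajectory with dwell time $p$ such that $\gamma_1^{-k}|x(k)|$ stays bounded away from zero along an infinite sequence of free times.

**Step 3: removing the jumps.** Each jump preserves $y$, and $y\ne0$ there. Write a state with $y\ne0$ as $y\cdot(1,\xi)$, and call $\xi\in\mathbb R^{n-1}$ its *slope*.

Let $\xi_i^{\rm in}$ and $\xi_i^{\rm out}$ be the slopes on entering and leaving segment $i$. By Step 1 and the formula for $X$, all slopes at switches have maximum norm at most some $\Gamma'$, independent of the controller.

On segment $i$, change the basis by

$$T_i(y,x')=(y,\ D_ix'+yg_i),$$

where $D_i$ is diagonal with entries $\pm1$. This sends the slope $\xi$ to $D_i\xi+g_i$.

Let $T_0=I$ and $\chi_1=\xi_0^{\rm out}$. Given $\chi_i$ with $\|\chi_i\|_\infty\le2\Gamma'$, choose the signs in $D_i$ coordinate by coordinate so that

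$$\chi_{i+1}=\chi_i+D_i(\xi_i^{\rm out}-\xi_i^{\rm in})$$

also has maximum norm at most $2\Gamma'$. On a final infinite segment, take $D_i=I$. Put $g_i=\chi_i-D_i\xi_i^{\rm in}$.

The transformed slope is $\chi_i$ on entering segment $i$ and $\chi_{i+1}$ on leaving it. So the transformed states agree at every switch. Moreover, $\|g_i\|_\infty\le3\Gamma'$.

The trajectory now solves (1). Its triples are $(TA_\theta T^{-1},Tb,C)$, where $\theta\in\Theta$, the row $C$ reads off $y$, and $T$ lies in a fixed compact set of invertible matrices. They belong to a compact set $\mathcal P_0$ of minimal triples that does not depend on the controller.

**Step 4: scaling.** Let $R=2/\gamma_1$ and

$$\mathcal P=\{(RA,RB,C):(A,B,C)\in\mathcal P_0\}.$$

Multiplying all signals by $R^k$ gives a bijection between the controllers for $\mathcal P_0$ and those for $\mathcal P$, and between their closed-loop trajectories. By Steps 2 and 3, every controller for $\mathcal P$ has a trajectory with dwell time $4n-2$ and $\limsup_k2^{-k}|x(k)|>0$. ∎
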